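\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs}
\usepackage[mathscr]{euscript}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}
\DeclareMathOperator\E{\mathbb{E}}
\DeclareMathOperator\err{err}
\DeclareMathOperator\opt{opt}
\DeclareMathOperator\loo{loo}
\DeclareMathOperator\Far{Far}
\newcommand\groups{\mathscr{S}}
\newcommand\cX{\mathcal{X}}
\newcommand\cY{\mathcal{Y}}
\newcommand\cC{\mathcal{C}}
\newcommand\cD{\mathcal{D}}
\newcommand\cE{\mathcal{E}}
\newcommand\cG{\mathcal{G}}
\newcommand\cH{\mathcal{H}}
\newcommand\cT{\mathcal{T}}

\title{The price of multi-group learning in general statistical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

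\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the statistical price of multi-group learning for arbitrary label spaces, bounded metric losses, and observation models. When labels are observed exactly, one learner with $n$ examples comes within a factor $O(\log^6 n)$ of the single-group error rate on every subset of the domain at once. This holds even for classes that no empirical risk minimizer can learn. When labels are observed indirectly, the price can be polynomial in $n$, even with i.i.d.\ data. For a family of groups $\groups$, its worst case value is $\widetilde\Theta(\min\{\log|\groups|,n^{1/3}\})$.
\end{abstract}

\section{Introduction}

A \emph{multi-group} learner must return one predictor that is accurate on each member of a family $\groups$ of overlapping subpopulations \citep{BL20,RY21,TH22}. Most guarantees of this kind pay for the complexity of $\groups$, through $\log|\groups|$ or its VC dimension. \citet{BDH26} found that this payment can be avoided in noiseless binary classification. They showed that, with high probability, every concept in a class $\cC$ that is consistent with $n$ examples satisfies
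\begin{equation}\label{eq:bdh}
 \text{error on $S$}\;\le\;O(\log^2 n)\cdot\frac{\text{VC dimension of $\cC$ on $S$}}{n}\qquad\text{for all groups $S$.}
\end{equation}
So the \emph{price} of serving all groups together is poly-logarithmic. They also showed that a transductive version of the price can be of order $\sqrt n$.

The proof of \eqref{eq:bdh} is a uniform convergence argument for empirical risk minimization (ERM). Beyond binary classification, neither ingredient need be available. In multiclass classification and realizable regression, a class can be learnable although every ERM fails \citep{DS14,AHKKV23}. With noisy observations, there is no notion of consistency to appeal to. Is the mild statistical price a general principle, or does it depend on uniform convergence and clean labels?

In this paper, we show that it does not depend on uniform convergence, but can fail without clean labels. We give a reduction (Section~\ref{sec:ub}) that uses nothing about a group except that it can be learned in isolation. For every noiseless problem with a bounded metric loss, it has price $O(\log^6n)$, whatever the groups. For example, it gives error $\widetilde O(d_S/n)$ on every $S$ in multiclass classification, where $d_S$ is the DS dimension on $S$, with no dependence on the number of labels. For general observation models, the same reduction has price $\widetilde O(\min\{\log|\groups|,n^{1/3}\})$, and we prove a matching lower bound (Section~\ref{sec:lb}). Nevertheless, multi-group \emph{learnability} is equivalent to uniform single-group learnability in every model. To our knowledge, guarantees free of the complexity of $\groups$ were previously known only for noiseless binary classification.

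\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\small
\begin{tabular}{@{}lcc@{}}
\toprule
\textbf{Setting} & \textbf{Price lower bound} & \textbf{Price upper bound}\\
\midrule
Noiseless, binary & $\Omega(\log n)^{\dagger}$ & $O(\log^2n)^{\dagger}$\\
Noiseless, any metric loss & $\Omega(\log n)^{\dagger}$ & $O(\log^6n)$ {\scriptsize[Thm.~\ref{thm:clean}]}\\
Any observations, any metric loss & $\widetilde\Omega(\min\{\log|\groups|,n^{1/3}\})$ {\scriptsize[Thm.~\ref{thm:lb}]} & $\widetilde O(\min\{\log|\groups|,n^{1/3}\})$ {\scriptsize[Thm.~\ref{thm:general}]}\\
\bottomrule
\end{tabular}
\caption{The worst case non-oblivious statistical price, as defined in Section~\ref{sec:price}. Bounds marked $\dagger$ are due to \citet{BDH26}. Tildes hide powers of $\log n$. Theorem~\ref{thm:lb} holds even for the oblivious price.}
\end{table}

\section{Background on statistical models}\label{sec:background}

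\subsection{Models}

A \emph{model} consists of a domain $\cX$, a label space $\cY$ with a (pseudo)metric $\rho\le1$, and a parameter set $\Theta$. Each $\theta\in\Theta$ assigns to each $x\in\cX$ a label $\theta(x)\in\cY$ and a distribution $\kappa_\theta(x)$ of \emph{observations}. The model is \emph{noiseless} if $\kappa_\theta(x)$ is always the point mass at $\theta(x)$. In that case $\Theta$ is just a concept class.

To avoid measure theory, we take $\cX$ to be countable and each $\kappa_\theta(x)$ to have countable support. The sets $\cY$ and $\Theta$ are arbitrary, and no bound depends on the size of any of these sets. Logarithms are natural, and $C$ denotes a universal constant that may vary between statements.

\subsection{Single-group and multi-group learning}

Nature chooses $\theta\in\Theta$ and a distribution $P$ on $\cX$. The learner knows the model, but neither $\theta$ nor $P$. It receives $n$ independent examples $(x_i,z_i)$ with $x_i\sim P$ and $z_i\sim\kappa_\theta(x_i)$, and returns $f\colon\cX\to\cY$. Its error on a group $S\subseteq\cX$ is
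\[
 \err_S(f):=\E_{x\sim P}\bigl[\mathbf 1\{x\in S\}\,\rho(f(x),\theta(x))\bigr].
\]
The group-realizable setting of \citet{TH22} and \citet{ADHL26} is a noiseless model: $\Theta$ consists of all functions that agree on each group with some hypothesis.

Let $R_S(j)$ be the minimax value of $\E\err_S(f)$ with $j$ examples, when $P$ ranges over distributions on $S$. This is the ordinary learning curve of the model restricted to $S$.

\section{Leave-one-out learning and the price}\label{sec:price}

Let $U=(x_1,\dots,x_j)$ be a tuple of points, with independent observations $z_i\sim\kappa_\theta(x_i)$. A \emph{leave-one-out learner} for $U$ makes, for each $i$, a prediction $\hat y_i$ based on $(z_{i'})_{i'\ne i}$ \citep{HLW94}. Taking the infimum over deterministic learners, define
\[
 \loo(U):=\inf_{\hat y}\sup_{\theta\in\Theta}\sum_{i=1}^j\E\rho(\hat y_i,\theta(x_i)),
 \qquad
 \opt_S(n):=1+\sup\{\loo(U): U\in S^j,\ j\le n\}.
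\]
For a binary class with VC dimension $d_S\le n$ on $S$, we have $\opt_S(n)\asymp1+d_S$. In general, $\opt_S(n)/n$ is our single-group benchmark. The next proposition, proved in Appendix~\ref{app:benchmark}, relates it to learning from i.i.d.\ data.

\begin{proposition}\label{prop:benchmark}
Let $S$ be a non-empty group.
\begin{itemize}
\item[(a)] Some learner has $\E\err_S(f)\le\opt_S(n)/n$ for all $\theta$ and $P$.
\item[(b)] In a noiseless model, $\opt_S(n)\le2+8\max_{j\le n}jR_S(j)$.
\item[(c)] In any model, $\opt_S(n)\le1+(j+1)^2+2nR_S(j)$ for every $j$.
\end{itemize}
\end{proposition}

\paragraph{Price of multi-group learning.}
The \emph{oblivious} and \emph{non-oblivious prices} of a model and a family $\groups$ are, respectively,
\[
 \inf_{\text{learner}}\,\sup_{\theta,P}\,\sup_{S\in\groups}\frac{\E\err_S(f)}{\opt_S(n)/n}
 \qquad\text{and}\qquad
 \inf_{\text{learner}}\,\sup_{\theta,P}\,\E\sup_{S\in\groups}\frac{\err_S(f)}{\opt_S(n)/n}.
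\]
We prove our lower bound for the first quantity and our upper bounds for the second. The ratios never exceed $n$, so upper bounds that hold with probability $1-1/n$ suffice.

\section{Lower bound on the price with indirect observations}\label{sec:lb}

\begin{theorem}\label{thm:lb}
For any integers $n\ge2$ and $d$ with $6\log n\le d\le n^{1/3}$, there are a finite model with binary labels and zero-one loss, and a family with $|\groups|\le2^d$, such that:
\begin{itemize}
\item Every $S\in\groups$ has $\opt_S(n)\le Cd\log n$.
\item Under the uniform distribution on $\cX$, every learner has $\E\err_S(f)\ge d^2/(1600\,n)$ for some $\theta\in\Theta$ and $S\in\groups$.
\end{itemize}
\end{theorem}

The price is therefore $\Omega(d/\log n)$. By Proposition~\ref{prop:benchmark}(a), the same gap holds relative to the best statistical learner for each group.

The target will be the indicator of one of the groups, and the groups will be nearly disjoint. Each observation carries about $1/d$ bits of information about its label. A learner for $S$ alone must decide only whether the target is $S$, which takes about $d$ observations from $S$. A multi-group learner needs about $d$ bits of the target's name, which takes about $d^2$ such observations. We must also keep each group easy under distributions concentrated on a few points. For this we add secret shares \citep{Sha79}, which reveal the label of a point that is sampled many times and reveal nothing otherwise.

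\begin{proofof}{Theorem~\ref{thm:lb}}
The hypothesis forces $d\ge20$. Put
\[
 q:=\lceil8n/d^2\rceil,\qquad b:=dq,\qquad u:=\lceil2\log_2n\rceil+1,\qquad\delta:=1/(4\sqrt d),\qquad\cX:=[b]\times[q].
\]
Then $20\le q\le\min\{n,16n/d^2\}$ and $|\cX|\ge64n^2/d^3\ge n$.

\emph{The groups.} Groups are graphs of functions $[b]\to[q]$. By a Chernoff bound, a random graph meets a given one in more than $2d$ points with probability at most $e^{-d/3}$. Start with the $q$ constant functions, whose graphs partition $\cX$, and add graphs greedily. This gives a family $\groups$ of size $\lceil e^{d/3}\rceil$ whose pairwise intersections have size at most $2d$.

\emph{The model.} Let $\mathbb F$ be a finite field with more than $n^3$ elements. A parameter $\theta$ consists of a set $G\in\groups$ and, for each $x$, a polynomial $p_x$ over $\mathbb F$ of degree less than $u$ with $p_x(0)=\theta(x):=\mathbf 1\{x\in G\}$. An observation at $x$ consists of a bit $\beta\sim\mathrm{Bernoulli}(\frac12+\delta\theta(x))$ and a share $(\alpha,p_x(\alpha))$, where $\alpha$ is independent and uniform on $\mathbb F\setminus\{0\}$.

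\emph{Each group is easy.} Take a tuple of at most $n$ points from $S$. Call a position \emph{heavy} if its point occurs more than $u$ times, and \emph{light} otherwise. At a heavy position, predict by interpolating the other shares of that point. All the $\alpha$'s are distinct with probability at least $1-1/n$, so this costs at most one expected mistake in total.

If there are at most $128du+1$ light positions, predict $0$ on them. Otherwise, predict $1$ at a light position exactly when the average of $\beta$ over the other light positions exceeds $\frac12+\frac\delta2$. This average has mean $\frac12+\delta$ if $G=S$. If $G\ne S$, at most $2du$ light positions have label $1$, so the mean is at most $\frac12+\frac\delta4$. By Hoeffding's inequality, each prediction is wrong with probability at most $\exp(-2\cdot128du\cdot\delta^2/16)=e^{-u}\le1/n$. Thus $\opt_S(n)\le128du+3$.

\emph{The groups are hard together.} Suppose a learner has $\E\err_S(f)\le1/(100q)$ for all $\theta$ and $S$. Let $W:=f^{-1}(1)$, and let $\cE$ be the event that $|W|\le bq/10$ and $|W\cap G|\ge0.8b$. Summing over the constant graphs gives $\E\err_{\cX}(f)\le1/100$. Taking $S=G$ gives $\E|G\setminus W|\le b/100$. Since $G$ has mass $1/q\le1/20$, Markov's inequality gives $\Pr[\cE]\ge1-\frac15-\frac1{20}=\frac34$.

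If $|W|\le bq/10$, then at most $q$ groups have $0.8b$ or more points in $W$. Indeed, if $j$ groups do, then Cauchy--Schwarz applied to the sum of their indicators gives
\[
 (0.8bj)^2\le|W|\,(jb+2dj^2)\le b^2(jq+2j^2)/10,
\]
and so $j\le q$.

Now draw $G$ uniformly from $\groups$, and draw the $p_x$ independently and uniformly subject to their constant terms. Define two modified experiments. In $Q_1$, every constant term is replaced by $0$. In $Q_0$, all the bits $\beta$ are made fair as well. The values of $p_x$ at fewer than $u$ distinct non-zero arguments are independent and uniform, whatever its constant term. Moreover, the probability that some point is sampled at least $u$ times is at most $|\cX|\binom nu|\cX|^{-u}\le n/u!\le1/n$. Hence $Q_1(\cE)\ge\frac34-\frac1n\ge\frac12$. Under $Q_0$, the sets $W$ and $G$ are independent, so $Q_0(\cE)\le qe^{-d/3}\le e^{-d/6}$. By data processing,
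\[
 \frac d{12}-\log2\;\le\;Q_1(\cE)\log\frac1{Q_0(\cE)}-\log2\;\le\;\mathrm{KL}(Q_1\,\|\,Q_0)\;\le\;\frac nq\cdot4\delta^2\;\le\;\frac d{32}.
\]
This is false for $d\ge20$. Finally, $1/(100q)\ge d^2/(1600n)$.
\end{proofof}

\section{A method for learning all groups at once}\label{sec:ub}

\begin{theorem}\label{thm:clean}
For every noiseless model and $n\ge2$, there is a learner such that, for all $\theta$ and $P$, with probability at least $1-1/n$,
\[
 \err_S(f)\le C\log^6(n)\cdot\frac{\opt_S(n)}n\qquad\text{for all non-empty }S\subseteq\cX.
\]
For the zero-one loss, $\log^6n$ can be replaced by $\log^5n$.
\end{theorem}

\begin{theorem}\label{thm:general}
For every model, family $\groups$, and $n\ge2$, there is a learner such that, for all $\theta$ and $P$, with probability at least $1-1/n$,
\[
 \err_S(f)\le C\log^2(n)\cdot\min\bigl\{\log(2|\groups|),\ n^{1/3}\log^2n\bigr\}\cdot\frac{\opt_S(n)}n\qquad\text{for all }S\in\groups.
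\]
\end{theorem}

By Proposition~\ref{prop:benchmark}(b), Theorem~\ref{thm:clean} turns single-group rates for a realizable problem into multi-group rates. For example, \citet{Pab26} proved that a multiclass class of DS dimension $d$ can be learned from $j$ examples with error at most $C(d+\log(2/\delta))/j$, with probability $1-\delta$. Hence $R_S(j)\le C(1+d_S)/j$, and we obtain the following.

\begin{corollary}
Let $\cC\subseteq\cY^{\cX}$ be any multiclass class, and let $d_S$ be the DS dimension of $\cC|_S$. One learner achieves, with probability at least $1-1/n$, error at most $C(1+d_S)\log^5(n)/n$ on every $S\subseteq\cX$.
\end{corollary}

The method also characterizes learnability, with no condition on the rates.

\begin{corollary}\label{cor:equiv}
In any model, there are learners with $\sup_{\theta,P}\E\sup_{S\in\groups}\err_S(f)\to0$ as $n\to\infty$ if and only if $\sup_{S\in\groups}R_S(j)\to0$ as $j\to\infty$.
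\end{corollary}

\subsection{Reduction to a weak guarantee}

We may assume that $n$ exceeds a universal constant. Set
\[
 \ell:=\log n,\quad r:=\lceil24\ell\rceil,\quad N:=\lfloor n/r\rfloor,\quad\gamma:=10^{-3},\quad\eta:=\gamma^2,\quad\cT:=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}.
\]
For $m\in\{1,2,4,\dots\}$, let $v:=1$ if the model is noiseless and $v:=m$ otherwise. For a large universal constant $C_1$, put
\[
 k_1(m):=\lceil C_1vm\ell^4\rceil,\qquad k_2(m):=\lceil C_1\ell\sqrt{Nm}\rceil,\qquad k_3(m):=\lceil C_1m\log(2|\groups|)\rceil.
\]
A \emph{level} is a triple $\lambda=(c,m,t)$ with \emph{type} $c\in\{1,2,3\}$, $t\in\cT$, and $k_c(m)\le N$. This forces $m\le N$, so the number of levels is $\Lambda=O(\ell^2)$. A group $S\in\groups$ is \emph{$\lambda$-easy} if
\[
 \opt_S(m+1)\le\eta mt\quad(\text{for }c=1),\qquad\qquad\opt_S(n)\le\eta mt\quad(\text{for }c=2,3).
\]
Given a tuple $(x_1,\dots,x_N)$, a \emph{$\lambda$-set} is a set $K\subseteq[N]$ of size $k_c(m)$ whose points all lie in one $\lambda$-easy group.

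\begin{lemma}\label{lem:weak}
Every tuple $(x_1,\dots,x_N)$ has a deterministic leave-one-out learner such that, for every $\theta$, every level $\lambda=(c,m,t)$, and every $\lambda$-set $K$,
\[
 \sum_{i\in K}\Pr\bigl[\rho(\hat y_i,\theta(x_i))>8t\bigr]\le|K|/20.
\]
\end{lemma}

The lemma gives only constant accuracy. But it applies to every large enough subset of a group, including the subset on which the learner does worst.

\begin{proofof}{Theorems~\ref{thm:clean} and~\ref{thm:general} and Corollary~\ref{cor:equiv}}
Build a base predictor from $N-1$ examples as follows: insert the test point at a uniformly random position and apply Lemma~\ref{lem:weak}. Let $e_t(x)$ be the probability that its prediction at $x$ is more than $8t$ from $\theta(x)$.

Let $S$ be $(c,m,t)$-easy, $k:=k_c(m)$, and $F:=\{x\in S:e_t(x)>1/4\}$. Suppose that $j$ of the $N$ points fall in $F$. If $j\ge k$, averaging Lemma~\ref{lem:weak} over $k$-subsets bounds the expected number of errors larger than $8t$ on these points by $j/20$. Otherwise there are fewer than $k$ such errors. By exchangeability, $NP(F)/4\le NP(F)/20+k$, so $P(F)\le5k/N$.

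Train $r$ base predictors independently. Let $f(x)$ be the prediction around which the smallest ball contains a strict majority of the $r$ predictions. If a strict majority lie within $8t$ of $\theta(x)$, then that ball has radius at most $16t$ and contains one of them, so $\rho(f(x),\theta(x))\le24t$. When $e_t(x)\le1/4$, this fails with probability at most $e^{-r/8}\le n^{-3}$. Let $D$ be the set of $x$ such that $e_t(x)\le1/4$ and $\rho(f(x),\theta(x))>24t$ for some $t\in\cT$. Then $\E P(D)\le n^{-2}$, so $P(D)\le1/n$ with probability at least $1-1/n$. We work on this event. For every level $(c,m,t)$ and every group $S$ that is easy for it,
\begin{equation}\label{eq:tail}
 P\bigl(\{x\in S\setminus D:\rho(f(x),\theta(x))>24t\}\bigr)\le5k_c(m)/N.
\end{equation}

Fix $S$, and let $m_t$ be the least power of two that is at least $\opt_S(n)/(\eta t)$. Then \eqref{eq:tail} holds with $m=m_t$ for each $c$: either $k_c(m_t)>N$ and it is trivial, or $(c,m_t,t)$ is a level for which $S$ is easy. Every $a\in[0,1]$ satisfies $a\le24/n+\sum_{t\in\cT}48t\,\mathbf 1\{a>24t\}$. Since $tm_t\le2\opt_S(n)/\eta$,
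\[
 \err_S(f)\le\frac{25}n+\frac{240}N\sum_{t\in\cT}t\min_ck_c(m_t)\le C\ell^2\,\frac{\opt_S(n)}n\,\sup_m\min_c\frac{k_c(m)}m.
\]
In a noiseless model, $k_1(m)/m=O(\ell^4)$, and taking $\groups$ to be all non-empty sets proves Theorem~\ref{thm:clean}. For the zero-one loss, the single scale $t=1/32$ suffices, which saves a factor of $\ell$. In general, $k_3(m)/m=O(\log(2|\groups|))$ and
\[
 \min\bigl\{m\ell^4,\ \ell\sqrt{N/m}\bigr\}\le(m\ell^4)^{1/3}\bigl(\ell\sqrt{N/m}\bigr)^{2/3}=\ell^2N^{1/3},
\]
which proves Theorem~\ref{thm:general}.

For Corollary~\ref{cor:equiv}, necessity is immediate. For sufficiency, fix $t=2^{-j}$. By Proposition~\ref{prop:benchmark}(c), a single power of two $m$ satisfies $\opt_S(m+1)\le\eta mt$ for all $S\in\groups$. For large $n$, \eqref{eq:tail} with $c=1$ gives $\E\sup_S\err_S(f)\le24t+2/n+Cm^2\ell^5/n$. Let $n\to\infty$ and then $t\to0$.
\end{proofof}

\subsection{Posterior sampling method}

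We outline the proof of Lemma~\ref{lem:weak}, which is given in Appendix~\ref{app:weak}. By the minimax theorem, we may assume that $(\theta,K)$ comes from a known prior. The learner reads a random fraction of the data and draws $\hat\theta$ from the posterior. The difficulty is that $K$ is correlated with $\theta$, and there are too many possible sets $K$ for a union bound.

In the analysis, we reveal about $m$ random elements of $K$ (up to logarithmic factors), which we call \emph{pins}. Let $w$ be the resulting posterior distribution of a further random element of $K$. Its entropy is at most $\log N$, so at most times, more pins and more data barely change $w$.

The main idea is to draw a second set $J$ from the posterior of $K$. It lies in an easy group and contains the pins. So a single-group learner can be trained on a \emph{mixture} of pins and other points of $J$. The resulting predictor $g$ is accurate on both parts of the mixture, and therefore both on $K$ and under $w$. The pair $(w,g)$ is described by the pins, so there are few enough such pairs to test them all on fresh data. A posterior sample passes these tests just as $\theta$ does. Hence $\hat\theta$ is close to $g$ under $w$, and, because $w$ has stopped changing, also on $K$.

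One trial of the test costs one observation if labels are visible. Otherwise it costs a whole run of a single-group learner. This is the factor $v$ in $k_1$, and Theorem~\ref{thm:lb} shows that it cannot be removed.

\section{Discussion}

The mild statistical price found by \citet{BDH26} extends to every realizable problem with a bounded metric loss. Independent sampling does not suffice for it, as Theorem~\ref{thm:lb} shows. What our proof needs is a cheap way to check a predictor against the data.

Three questions remain. We do not know the right power of $\log n$ in Theorem~\ref{thm:clean}; for binary labels, \eqref{eq:bdh} is sharper than our bound. For noisy models, the upper bound of order $n^{1/3}$ is relative to the leave-one-out benchmark, and we do not know whether it holds relative to $(1+\max_{j\le n}jR_S(j))/n$. Finally, our learner comes from a minimax argument, and it would be useful to have an explicit one.

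\section{AI Disclosure}

This paper, including its proofs, was produced by an AI system.

\appendix

\section{Additional related work}

The closest results are the oblivious bound of \citet{ADHL26} and the non-oblivious bound of \citet{BDH26}. Both concern ERM for noiseless binary classes, and the second uses partial concepts \citep{AHHM21}. \citet{TH22}, \citet{Oko26}, and \citet{SCGS26} treat agnostic problems, which we do not, and their bounds depend on the size or VC dimension of $\groups$. The $\sqrt n$ transductive price of \citet{BDH26} uses a stronger benchmark than ours: their single-group learner is evaluated on one fixed tuple and may use labels from outside the group. Logarithmic conflicts between local and global risks are known in nonparametric estimation \citep{CLZ07}.

Several of our tools are borrowed. The entropy argument is a form of the pinning lemma \citep{Mon08,RT12}. The union bound over training subsets comes from sample compression \citep{LW86}. Combining minimax duality with a vote is familiar from boosting \citep{FS96}, and the metric median is due to \citet{NY83}. The Cauchy--Schwarz step for levels of type 2 adapts the proof of the $\sqrt n$ upper bound of \citet{BDH26}. Proposition~\ref{prop:benchmark}(a,b) follows \citet{HLW94} and \citet{ADDST24a}, and our compactness step is in the spirit of \citet{ADDST24b}.

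\section{Proof of Lemma~\ref{lem:weak}}\label{app:weak}

Fix the tuple. Write $\theta(i)$ for $\theta(x_i)$, and identify each group $S$ with $\{i:x_i\in S\}$. Put
\[
 L:=\lceil2\ell/\eta^2\rceil,\qquad b:=\lfloor\eta N/(2L+3)\rfloor.
\]
Let $\pi$ be a uniformly random ordering of $[N]$. Let $B_1,\dots,B_{2L+3}$ be its first consecutive blocks of length $b$, regarded as ordered lists. We write $B_{\le s}$ and $B_{<s}$ for the corresponding prefixes. Draw $s$ uniformly from $\{L+1,\dots,2L\}$, and set $O:=B_{\le s+2}$ and $\cD:=(O,z_O)$. For large $n$, we have $\eta N/4\le|O|\le\eta N$.

\begin{lemma}\label{lem:posterior}
Let $(\theta,\lambda,K)$ have any finitely supported distribution in which $\lambda=(c,m,t)$ is a level and $K$ is a $\lambda$-set. Given these, draw the observations $z_i\sim\kappa_\theta(x_i)$, a uniform element $I\in K$, and $(\pi,s)$, all independently. Draw $\hat\theta$ from the conditional distribution of $\theta$ given $\cD$, using fresh randomness. Then
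\[
 \Pr\bigl[I\in O\ \text{ or }\ \rho(\hat\theta(I),\theta(I))>4t\bigr]\le15\gamma.
\]
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:weak}}
Let $\Theta_0\subseteq\Theta$ be finite. Consider the game in which Nature picks $(\theta,\lambda,K)$ with $\theta\in\Theta_0$, and a randomized leave-one-out learner pays the expected fraction of $K$ on which it errs by more than $4t$. Against any prior, the learner can predict $\hat\theta(i)$ if $i\notin O$ and a default label otherwise. This does not use $z_i$, and it costs at most $15\gamma$ by Lemma~\ref{lem:posterior}. Nature has finitely many choices, and the attainable cost vectors form a convex set. By the minimax theorem, one learner therefore costs at most $20\gamma$ against all choices.

Let $p(y,t\mid i,z_{-i})$ be the probability that this learner's prediction is within $4t$ of $y$. It satisfies
\begin{gather*}
 p(y,t\mid i,z_{-i})+p(y',t'\mid i,z_{-i})\le1\quad\text{whenever }\rho(y,y')>4t+4t',\\
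 \frac1{|K|}\sum_{i\in K}\E_\theta\bigl[1-p(\theta(i),t\mid i,z_{-i})\bigr]\le20\gamma\quad\text{for all }(\theta,\lambda,K)\text{ with }\theta\in\Theta_0.
\end{gather*}
Each expectation is a countable sum of non-negative terms, so these conditions define a closed subset of a product of copies of $[0,1]$. By Tychonoff's theorem, some $p$ satisfies them for all $\theta\in\Theta$.

Given $(i,z_{-i})$, find the least $t'\in\cT$ for which some $y$ has $p(y,t'\mid i,z_{-i})>1/2$, and predict such a $y$. Use the default label if there is none. If $p(\theta(i),t\mid i,z_{-i})>1/2$, the first condition puts the prediction within $8t$ of $\theta(i)$. By the second condition and Markov's inequality, the remaining case has probability at most $40\gamma\le1/20$ on average over $K$.
\end{proofof}

The rest of this appendix proves Lemma~\ref{lem:posterior}. We will repeatedly use the fact that
\begin{equation}\label{eq:swap}
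 (\hat\theta,\cD)\text{ has the same distribution as }(\theta,\cD).
\end{equation}
For each $V\subseteq[N]$, fix a deterministic leave-one-out learner for $(x_i)_{i\in V}$ whose worst case total loss is within $1$ of optimal. For $i\notin T$, let $g_T(i)$ be the prediction at $i$ of the learner for $T\cup\{i\}$. For $i\in T$, let it be the default label. The function $g_T$ depends only on $T$ and $z_T$, and does not refer to any group. For every $\theta$, every group $S$, and every non-empty $V\subseteq S$,
\begin{equation}\label{eq:loo}
 \sum_{i\in V}\E_\theta\rho\bigl(g_{V\setminus\{i\}}(i),\theta(i)\bigr)\le\opt_S(|V|).
\end{equation}

Say that a \emph{failure} occurs if $I\notin O$ and $\rho(\hat\theta(I),\theta(I))>4t$. We show that the probability of a failure together with $c=1$, $2$, or $3$ is at most $14\gamma+9\eta$, $\eta$, or $3\eta$, respectively. Since $\Pr[I\in O]\le\eta$ and $14\eta\le\gamma$, this proves the lemma.

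\subsection{Levels of type 1}

Condition on a level $\lambda=(1,m,t)$ of positive probability, and let $k:=k_1(m)$. Define
\[
 E_T:=T\cup\{i:\rho(g_T(i),\theta(i))>t\}.
\]
If $V$ is an $(m+1)$-subset of a $\lambda$-set and $i$ is uniform in $V$, then \eqref{eq:loo} and Markov's inequality give, for every $\theta$,
\begin{equation}\label{eq:weak}
 \Pr\nolimits_\theta\bigl[i\in E_{V\setminus\{i\}}\bigr]\le\eta.
\end{equation}
Set
\[
 M:=\lceil m\ell/\eta^2\rceil,\qquad h:=\bigl\lceil(2LM\ell+\log(\Lambda/\eta))/\gamma^2\bigr\rceil=O(m\ell^3),\qquad b':=\lfloor b/h\rfloor.
\]
Since $N\ge k\ge C_1vm\ell^4$, a large $C_1$ ensures that $kb/N\ge2M$ and $kb'/N\ge4(v+1)/\eta$. A hypergeometric variable has variance at most its mean. So Chebyshev's inequality gives the following.
\begin{itemize}
\item[$(*)$] A given block contains fewer than $M$ elements of $K$ with probability at most $\eta$. A given set of $b'$ positions of $\pi$ contains fewer than $v+1$ elements of $K$ with probability at most $\eta$.
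\end{itemize}

\paragraph{Pins.}
Let $\Pi_j$ consist of the first $M$ elements of $K$ in $B_j$, or all of them if there are fewer. Define
\[
 \cG_j:=(B_{\le j},\ \Pi_1,\dots,\Pi_j,\ z_{B_{<j}}).
\]
Thus $\cG_j$ includes the pins in $B_j$, but not the observations there. The conditional entropy $\Phi_j:=\mathrm H(I\mid\cG_j)$ is non-increasing in $j$ and lies in $[0,\ell]$. Put $\tau_s:=\sqrt{(\Phi_s-\Phi_{s+3})/2}$. By telescoping and Jensen's inequality,
\begin{equation}\label{eq:tau}
 \E_s\tau_s\le\sqrt{3\ell/(2L)}\le\eta.
\end{equation}
From now on, fix $s$. Let $\mu$ and $w$ be the conditional distributions of $K$ and $I$ given $\cG_s$. Pinsker's inequality gives the following.
\begin{itemize}
\item[$(**)$] Condition on any information that includes $\cG_s$ and is included in $\cG_{s+3}$. The resulting distribution of $I$ has expected total variation distance at most $\tau_s$ from $w$.
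\end{itemize}

\paragraph{A predictor that is accurate on $K$ and under $w$.}
Using fresh randomness, draw $J\sim\mu$ and a uniform element $I'\in J$. Then $J$ is a $\lambda$-set that contains $\Pi_s$. Given $\cG_s$, the rest of $\pi$ is independent of $K$. Hence
\begin{equation}\label{eq:copy}
 (\cG_s,\pi,J,I')\text{ has the same distribution as }(\cG_s,\pi,K,I).
\end{equation}
Let $\Pi'$ consist of the first $M$ elements of $J$ in $B_{s+1}$, or all of them if there are fewer. Let $A$ be the event that $|\Pi_s|=|\Pi'|=M$. By $(*)$ and \eqref{eq:copy}, $\Pr[A]\ge1-2\eta$. On $A$, let $T$ be a uniformly random $m$-subset of $\Pi_s\cup\Pi'$. Otherwise let $T:=\emptyset$.

Given $\theta$, $\pi$, $K$, $J$, and $T$, the observations in $B_s\cup B_{s+1}$ still have their original product distribution, because none of them has been used. Since $\Pi_s\cup\Pi'\subseteq J$, we can apply \eqref{eq:weak} to $T$ together with one more random element of $\Pi_s\cup\Pi'$. This gives
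\begin{equation}\label{eq:mix}
 \E\bigl[\mathbf 1_A\,|E_T\cap(\Pi_s\cup\Pi')|\bigr]\le m+2M\eta\le3M\eta.
\end{equation}

Next we pass from $\Pi'$ to $J$. Let $J^\circ:=J\setminus B_{\le s}$. Condition on $\theta$, $z$, $J$, $B_{\le s}$, and the positions that $J^\circ$ occupies in $\pi$. If $|\Pi'|=M$, then $\Pi'$ is a uniformly random $M$-subset of $J^\circ$. The sets $E_{T'}$ with $|T'|=m$ are now fixed, and there are at most $N^m$ of them. Hoeffding's bound on the moment generating function holds for sampling without replacement \citep{Hoe63}, so
\[
 \E\max_{|T'|=m}\left(\frac{|E_{T'}\cap J^\circ|}{|J^\circ|}-\frac{|E_{T'}\cap\Pi'|}M\right)_+\le\sqrt{\frac{\log(N^m+1)}{2M}}\le\eta.
\]
Also, $\Pr[I'\in B_{\le s}]\le\eta$ by \eqref{eq:copy}. Adding these two terms to the $3\eta$ from \eqref{eq:mix} and the $2\eta$ for the complement of $A$ gives $\Pr[I'\in E_T]\le7\eta$. The same argument with $(K,\Pi_s,B_{<s})$ in place of $(J,\Pi',B_{\le s})$ gives
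\begin{equation}\label{eq:onK}
 \Pr[I\in E_T]\le7\eta.
\end{equation}

Finally we pass from $J$ to $w$. Let $\cH:=(\cG_s,B_{s+1},\Pi')$, and let $w'$ be the distribution of $I'$ given $\cH$. By \eqref{eq:copy} and $(**)$, the expected total variation distance between $w'$ and $w$ is at most $\tau_s$. The pair $(J,I')$ is independent of $(\theta,z,\pi)$ given $\cG_s$, the set $\Pi'$ is a function of $(J,B_{s+1})$, and $T$ is drawn using only $\cH$. So $I'$ is independent of $(\theta,z,T)$ given $\cH$. Therefore $\E w'(E_T)=\Pr[I'\in E_T]$, and
\begin{equation}\label{eq:onw}
 \E w(E_T)\le7\eta+\tau_s.
\end{equation}

\paragraph{Testing all candidates.}
A \emph{candidate} is a sequence $a$ of subsets of $B_1,\dots,B_s$, each of size at most $M$. There are at most $(N+1)^{2LM}\le e^{2LM\ell}$ candidates. The \emph{true} candidate is $(\Pi_1,\dots,\Pi_s)$.

Running the construction above with $a$ in place of the true pins defines $\mu_a$, $w_a$, $T_a$, and $g_a:=g_{T_a}$. Here $w_a$ is the distribution of a uniform element of a set drawn from $\mu_a$. If the conditioning event has probability zero, let $\mu_a$ be a point mass at a fixed $\lambda$-set. All auxiliary draws, for all levels and candidates, come from a seed $\omega$ that is independent of everything else. For the true candidate, these objects are $\mu$, $w$, $T$, and $g_T$.

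Cut $h$ consecutive sub-blocks of length $b'$ from $B_{s+2}$. For each candidate $a$, we perform $h$ trials. In trial $j$, let $U_j$ be the set of indices that $\pi$ places in or after sub-block $j$. Draw $J_j\sim\mu_a$ and a uniform element $i_j\in J_j$. If $i_j\notin U_j$, abort the trial. Otherwise proceed as follows.
\begin{itemize}
\item \emph{Noiseless model.} Replace $i_j$ by the first element of $J_j\cap U_j$ in $\pi$. If it lies in sub-block $j$, return $z_{i_j}$. Otherwise abort.
\item \emph{General model.} If sub-block $j$ contains at least $m$ elements of $J_j\setminus\{i_j\}$, let $T_j$ be the first $m$ of them and return $g_{T_j}(i_j)$. Otherwise abort.
\end{itemize}

Condition on the past, meaning $\theta$, $K$, the ordering and observations before sub-block $j$, and all earlier draws. The ordering of $U_j$ is then uniform, and its observations have their original distribution. So $i_j\sim w_a$ in both cases. Moreover, the probability that the trial returns a label more than $t$ from $\theta(i_j)$ is at most $\eta$. In the noiseless case, this probability is zero. In the general case, suppose that $i_j\in U_j$ and $|J_j\cap U_j|>m$, since otherwise the trial aborts. Then $i_j$ and the first $m$ other elements of $J_j\cap U_j$ form a random $(m+1)$-set in which $i_j$ is uniform, and \eqref{eq:weak} applies.

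A trial \emph{confirms} $a$ if it returns a label within $2t$ of $g_a(i_j)$. We \emph{accept} $a$ if at least $(1-\gamma)h$ trials confirm it. The objects $w_a$ and $g_a$, and whether $a$ is accepted, are functions of $(a,\cD,\omega)$. For $\theta'\in\Theta$, let
\[
 \Far_a(\theta'):=\{i:\rho(g_a(i),\theta'(i))>3t\}.
\]
Say that $\theta'$ is \emph{refuted at level $\lambda$} if some accepted candidate has $w_a(\Far_a(\theta'))>3\gamma$.

Suppose the observations are generated by any fixed $\theta'\in\Theta$. If $w_a(\Far_a(\theta'))>3\gamma$, then each trial confirms $a$ with conditional probability at most $1-3\gamma+\eta\le1-2\gamma$. By the Azuma--Hoeffding inequality and a union bound over candidates,
\begin{equation}\label{eq:sound}
 \Pr\nolimits_{\theta'}[\theta'\text{ is refuted at level }\lambda]\le e^{2LM\ell}e^{-2\gamma^2h}\le\eta/\Lambda.
\end{equation}

For the true candidate, $(J_j,\pi)$ is distributed as $(K,\pi)$, just as in \eqref{eq:copy}. So by $(*)$ and $|O|\le\eta N$, each trial aborts with probability at most $2\eta$. A trial confirms if it returns a label within $t$ of $\theta(i_j)$ and $i_j\notin E_T$. By \eqref{eq:onw}, it fails to confirm with probability at most $10\eta+\tau_s$. Markov's inequality gives
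\begin{equation}\label{eq:complete}
 \Pr[\text{the true candidate is not accepted}]\le(10\eta+\tau_s)/\gamma.
\end{equation}

\paragraph{The posterior sample is accurate on $K$.}
Let $a$ be the true candidate. The set $\Far_a(\hat\theta)$ is determined by $\cG_{s+3}$, $\omega$, and the randomness used to draw $\hat\theta$. The last two are independent of $(I,\cG_{s+3})$. So by $(**)$ and \eqref{eq:complete}, still conditionally on $\lambda$ and $s$,
\[
 \Pr[I\in\Far_a(\hat\theta)]\le\tau_s+\E w(\Far_a(\hat\theta))\le\tau_s+3\gamma+\frac{10\eta+\tau_s}\gamma+\Pr[\hat\theta\text{ is refuted at level }\lambda].
\]
If $I\notin E_T\cup\Far_a(\hat\theta)$, then $\rho(\hat\theta(I),\theta(I))\le4t$. We now add \eqref{eq:onK}, average over $s$ using \eqref{eq:tau}, and remove the conditioning on $\lambda$. This gives
\[
 \Pr[\text{failure},\ c=1]\le8\eta+14\gamma+\Pr[\hat\theta\text{ is refuted at some level}].
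\]
For each fixed level, refutation is a function of the parameter, $\cD$, and $\omega$ alone. So by \eqref{eq:swap}, we may replace $\hat\theta$ by $\theta$ in the last probability. By \eqref{eq:sound}, it is at most $\eta$.

\subsection{Levels of types 2 and 3}

Both cases use the following bound. Fix $\theta$, a group $S$, and $U\subseteq[N]$, and let $O'$ be a uniformly random $j$-subset of $U$. Then
\begin{equation}\label{eq:holdout}
 \E_\theta\sum_{i\in(S\cap U)\setminus O'}\rho\bigl(g_{S\cap O'}(i),\theta(i)\bigr)\le\frac{N\opt_S(n)}{j+1}.
\end{equation}
To see this, draw $i$ uniformly from $U\setminus O'$, condition on the set $O'\cup\{i\}$, and apply \eqref{eq:loo} to its intersection with $S$. The expected contribution of $i$ is then at most $\opt_S(n)/(j+1)$.

\paragraph{Type 2.}
Fix a level $\lambda_0=(2,m,t)$, without conditioning on it. Define
\[
 e_i:=\Pr[i\notin O,\ \rho(\hat\theta(i),\theta(i))>2t],\qquad p_i:=\Pr[\lambda=\lambda_0,\ i\in K].
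\]
Let $S$ be $\lambda_0$-easy. By \eqref{eq:holdout} and $|O|\ge\eta N/4$, the expected number of $i\in S\setminus O$ at which $g_{S\cap O}$ is more than $t$ from $\theta$ is at most $4m$. By \eqref{eq:swap}, the same holds for $\hat\theta$. Hence $\sum_{i\in S}e_i\le8m$, and averaging over $K$ gives $\sum_ip_ie_i\le8m\Pr[\lambda=\lambda_0]$. By Cauchy--Schwarz,
\[
 \Pr[\text{failure},\ \lambda=\lambda_0]\le\frac{\sum_i\min\{p_i,e_i\}}{k_2(m)}\le\frac{\sqrt{N\sum_ip_ie_i}}{k_2(m)}\le\frac{\sqrt{8\Pr[\lambda=\lambda_0]}}{C_1\ell}.
\]
The sum over levels of type 2 is at most $\sqrt{8\Lambda}/(C_1\ell)$, which is at most $\eta$ for large $C_1$.

\paragraph{Type 3.}
Such levels exist only if $\groups$ is finite. Cut $r':=\lceil8\log(|\groups|/\eta)\rceil$ consecutive pieces $O_1,\dots,O_{r'}$ of length $\lfloor|O|/r'\rfloor$ from $O$. Call piece $j$ \emph{good} for $(S,\theta)$ if
\[
 \sum_{i\in S\setminus(O_1\cup\dots\cup O_j)}\rho\bigl(g_{S\cap O_j}(i),\theta(i)\bigr)\le16r'\opt_S(n)/\eta.
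\]
By \eqref{eq:holdout} and Markov's inequality, this has probability at least $3/4$ given $\theta$, $s$, and the earlier pieces with their observations. By the Azuma--Hoeffding inequality, with probability at least $1-|\groups|e^{-r'/8}\ge1-\eta$, a strict majority of the pieces are good for $(S,\theta)$, for every $S$. By \eqref{eq:swap}, the same holds for $\hat\theta$.

When both events occur, each $S$ has a piece that is good for both parameters, so
\[
 \sum_{i\in S\setminus O}\rho(\hat\theta(i),\theta(i))\le32r'\opt_S(n)/\eta.
\]
If $S$ is $(3,m,t)$-easy, the right-hand side is at most $32r'mt$. Then at most $8r'm\le\eta k_3(m)$ terms exceed $4t$, for large $C_1$. Hence $\Pr[\text{failure},\ c=3]\le3\eta$. This completes the proof of Lemma~\ref{lem:posterior}.\qed

\section{Proof of Proposition~\ref{prop:benchmark}}\label{app:benchmark}

For (a), insert the test point at a random position among $n-1$ examples, discard the points outside $S$, and apply a leave-one-out learner that is within $1$ of optimal. Exchangeability gives the bound.

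For (b) and (c), we construct randomized learners and then derandomize. Replace a random prediction $\hat Y$ by a label $y$ that minimizes $\E\rho(y,\hat Y)$ to within $\epsilon$. Then $\rho(y,y')\le2\E\rho(\hat Y,y')+\epsilon$ for every $y'$, so derandomization costs a factor of two. Below, we use a statistical learner for $S$ whose error is arbitrarily close to $R_S(j)$.

For (b), consider a tuple of length $j\ge2$. (Tuples of length one have $\loo\le1$.) To predict at $i$, train on $j$ indices drawn independently and uniformly from those other than $i$. This is an i.i.d.\ uniform sample from the tuple, conditioned on an event of probability $(1-1/j)^j\ge1/4$. So the total expected loss is at most $4jR_S(j)$.

For (c), consider a tuple of length $n'\le n$. To predict at $i$, draw $j$ indices independently and uniformly. If they are distinct and avoid $i$, train on them. Otherwise predict a default label. For uniform $i$, a repetition among the $j+1$ indices has probability at most $(j+1)^2/(2n')$. So the total expected loss is at most $nR_S(j)+(j+1)^2/2$.\qed

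\end{document}
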